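# Byzantine Robustness with Partial Participation Has a Short Proof: Just Use the Clipping Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a server samples its clients, Byzantine workers can take over entire rounds of training. Malinovsky, Richtárik, Horváth and Gorbunov showed that their method Byz-VR-MARINA-PP converges in spite of this. We give a short, self-contained proof of their main theorem. The key observation is that the bias and variance of the clipped, compressed messages need not be computed, because a bound on their length already gives the claimed rate. The proof also allows a larger stepsize, independent of the compressor, and removes a factor $1/p$ from the heterogeneity term. It yields the theorem as stated whenever there is at least one Byzantine worker. In one regime without Byzantine workers the stated bound is false in general, and there we prove a corrected one. The results for bounded compressors and refined assumptions follow from the same lemmas.

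## 1 Introduction

Collaborative training has to cope with *Byzantine workers*, who may send arbitrary messages, and with *partial participation*, in which only a sample of the clients is contacted in each round. The two difficulties interact. Robust aggregation needs most of its inputs to be honest, and a small sample may contain no honest client at all.

Malinovsky et al. (2023), cited below as [MRHG], solve this problem by clipping gradient differences at a level proportional to the length of the last step. Their method is simple, but its analysis is long. The main theorem rests on eight lemmas. These introduce an auxiliary estimator with three cases, control clipping through a tail estimate, and twice expand the joint variance of compression and minibatching. *We show that none of these steps is needed.*

**Our Contributions.** We prove the main theorem of [MRHG] from two estimates.

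1. In a round with clipped messages, every input of the aggregator has length at most $2\mathcal Lr$, where $r$ is the length of the step. The vector being estimated has length at most $\mathcal Lr$. So every input is within $3\mathcal Lr$ of the target. This triangle inequality replaces the whole analysis of clipping, compression and minibatching.
2. In a round with full gradients, the error from sampling clients is dominated by the error already allowed to the aggregator. We see this by testing the aggregator on one input.

The second estimate also repairs an invalid step in the original proof. Appendices A and B contain the complete proof of the main theorem and invoke no outside lemma. Appendices C and D derive the other convergence results of [MRHG].

### 1.1 Related Work

**Byzantine robustness.** The notion of robust aggregation is due to Karimireddy et al. (2021, 2022), and we use the form given by Gorbunov et al. (2023). Our test input is an instance of the indistinguishability argument behind the lower bound of Karimireddy et al. (2021). Rammal et al. (2024) remove the factor $1/p$ from the heterogeneity term under full participation by modifying Byz-VR-MARINA. They also use $1/G=O(\delta)$ to absorb a lower-order term, which is close in spirit to our second estimate.

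**Variance reduction.** The passage from an error recursion to a convergence rate is standard. It follows the analyses of PAGE (Li et al., 2021) and MARINA (Gorbunov et al., 2021), with the stepsize condition of Richtárik et al. (2021). We write it out in full.

**Partial participation and client sampling.** Allouah et al. (2024) study robust federated averaging with subsampled clients. Otsuka et al. (2026) aggregate delayed momenta and reach an $O(c\delta\zeta^2)$ neighborhood. Both works concern other algorithms, and the only analysis of Byz-VR-MARINA-PP known to us is that of its authors. From it we keep the treatment of rounds with too many Byzantine workers and, in Appendix C, the observation that a large clipping level leaves regular messages unchanged.

All statement numbers for [MRHG] refer to the second arXiv version. The work also appeared at NeurIPS 2024 and in Malinovsky (2026, Chapter 7), and we have not compared those texts line by line. As we recall, a later version adds a term to the neighborhood when $\widehat C<n$, so we claim no priority for noticing that a repair is needed.

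## 2 Preliminaries

The $n$ clients consist of a set $\mathcal G$ of $G$ regular workers and $B=n-G\le\delta n$ Byzantine workers, where $0\le\delta<1/2$. The goal is to minimize
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{i,j}(x),\qquad x\in\mathbb R^d.$$
The definitions and assumptions below are those of [MRHG].

**Notation.** The norm is Euclidean. The map $\mathrm{clip}_\lambda(x)=\min\{1,\lambda/\|x\|\}x$, with $\mathrm{clip}_\lambda(0)=0$, is the projection onto the ball of radius $\lambda$ about the origin.

**Robust aggregator.** An aggregator sees only the submitted vectors, and it may be randomized.

**Definition 2.1.** A rule $\mathcal A$ is a *$(\delta,c)$-agnostic robust aggregator* if, for all possibly random $y_1,\dots,y_N$ and every $H\subseteq[N]$ of size $h\ge(1-\delta)N$,
$$\mathbb E\Big\|\mathcal A(y_1,\dots,y_N)-\frac1h\sum_{i\in H}y_i\Big\|^2\le\frac{c\delta}{h(h-1)}\sum_{i,l\in H}\mathbb E\|y_i-y_l\|^2. \tag{1}$$
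If $h=1$, which forces $N=1$, the right side is read as zero.

**Compression operators.** Workers shorten their messages with a random map.

**Definition 2.2.** A random map $\mathcal Q$ is an *unbiased compressor* with parameter $\omega\ge0$ if $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

**Assumptions.** Those marked optional are used only where indicated.

**Assumption 2.3 (Bounded aggregator).** The rule $\mathcal A$ satisfies Definition 2.1, and $\|\mathcal A(y_1,\dots,y_N)\|\le F_{\mathcal A}\max_i\|y_i\|$ for all inputs.

**Assumption 2.4 (Bounded compressor, optional).** $\|\mathcal Q(x)\|\le D_Q\|x\|$ for all $x$.

**Assumption 2.5 (Heterogeneity).** $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 2.6 (Smoothness).** Every $\nabla f_{i,j}$ is $\mathcal L$-Lipschitz, and $f^*=\inf f>-\infty$.

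**Assumption 2.7 (PŁ condition, optional).** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

## 3 The Method: Byz-VR-MARINA-PP

The method takes $x^0,g^0\in\mathbb R^d$, a stepsize $\gamma>0$, a probability $p\in(0,1]$, a clipping coefficient $\alpha$, and sample sizes $1\le C\le\widehat C\le n$. As in Section 3 of [MRHG], the larger size satisfies $\delta\widehat C\ge B$.

> **Algorithm 1** ([MRHG]). For $k=0,1,\dots$:
>
> 1. Set $x^{k+1}=x^k-\gamma g^k$ and $\lambda_{k+1}=\alpha\|x^{k+1}-x^k\|$. Draw $c_k\sim\mathrm{Be}(p)$.
> 2. If $c_k=1$, draw a uniform $\widehat C$-subset $S_k\subseteq[n]$ and set $g^{k+1}=\mathcal A(\{y_i\}_{i\in S_k})$. For a regular worker, $y_i=\nabla f_i(x^{k+1})$.
> 3. If $c_k=0$, draw a uniform $C$-subset $S_k\subseteq[n]$ and set $g^{k+1}=g^k+\mathcal A(\{y_i\}_{i\in S_k})$. For a regular worker, $y_i=\mathrm{clip}_{\lambda_{k+1}}(\mathcal Q(\widehat\Delta_i))$.

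Here $\widehat\Delta_i$ is the average of $\nabla f_{i,j}(x^{k+1})-\nabla f_{i,j}(x^k)$ over a uniform minibatch of $b$ indices $j$. Regular workers draw their minibatches and compressions independently. Byzantine workers send whatever they like. In step 3 the server does the clipping, so their vectors also have length at most $\lambda_{k+1}$.

## 4 Convergence Results

Let $p_G$ be the probability that a uniform $C$-subset of $[n]$ contains at least $(1-\delta)C$ regular workers. Consider the condition
$$\delta\widehat C\ge1\quad\text{or}\quad\widehat C=n. \tag{$\star$}$$
Since $\delta\widehat C\ge B$, *this condition holds automatically if there is at least one Byzantine worker.* Define
$$\kappa=\begin{cases}12c\delta&\text{if }(\star)\text{ holds},\\ 8c\delta+2/\widehat C&\text{otherwise},\end{cases}\qquad \Phi_t^k=f(x^k)-f^*+\frac{t\gamma}{p}\|g^k-\nabla f(x^k)\|^2.$$
Let $\widehat x^K$ be drawn uniformly from $x^0,\dots,x^K$.

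**Theorem 4.1.** *Let Assumptions 2.3, 2.5 and 2.6 hold, let $\alpha=2\mathcal L$, and put*
$$A=\frac{72p_G(1+4c\delta)+8(1-p_G)(1+4F_{\mathcal A}^2)}{p^2}.$$
*If $\gamma\le\frac1{\mathcal L(1+\sqrt A)}$, then for all $K\ge0$*
$$\mathbb E\|\nabla f(\widehat x^K)\|^2\le\frac{2\Phi_1^0}{\gamma(K+1)}+2\kappa\zeta^2. \tag{2}$$
*If Assumption 2.7 also holds and $\gamma\le\frac1{\mathcal L(1+\sqrt{2A})}$, then for all $K\ge0$, with $\rho=\min\{\gamma\mu,p/4\}$,*
$$\mathbb E[f(x^K)-f^*]\le(1-\rho)^K\Phi_2^0+\frac{2\gamma\kappa\zeta^2}{\rho}. \tag{3}$$

**Comparison with the original statement.** Let $\mathcal P_N$ be the probability that a fixed regular worker lies in a uniform $N$-subset, given that the subset contains at least $(1-\delta)N$ regular workers. Then $G\mathcal P_N$ is the conditional mean number of regular workers in the subset. Hence
$$\theta_N:=\frac{G\mathcal P_N}{(1-\delta)N}\ge1.$$
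Theorem 4.1 of [MRHG] has the same assumptions and clipping level. Its stepsize conditions use
$$A'=\frac{32p_G\theta_C(30\omega+11)(1+2c\delta)+16(1-p_G)(1+4F_{\mathcal A}^2)}{p^2}$$
in place of $A$. Its two bounds are
$$\frac{2\Phi_2^0}{\gamma(K+1)}+\frac{4\widehat D\zeta^2}{p}\qquad\text{and}\qquad(1-\rho')^K\Phi_4^0+\frac{4\gamma\widehat D\zeta^2}{p\rho'}, \tag{4}$$
where $\rho'=\min\{\gamma\mu,p/8\}$ and $\widehat D=12c\delta\,\theta_{\widehat C}+\frac{2\delta p}{1-\delta}\mathcal P_{\widehat C}$.

We have $A\le A'$ and $\rho\ge\rho'$, and $\Phi_t^0$ is nondecreasing in $t$. Under $(\star)$ we also have $\kappa\le\widehat D$. *So under $(\star)$, Theorem 4.1 implies the original theorem with its exact constants.* It improves on that theorem in that $A$ does not involve $\omega$ and the heterogeneity terms lose the explicit factor $1/p$. The proof uses no property of $\mathcal Q$, so it covers biased compressors as well.

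**The remaining regime.** If $(\star)$ fails, there are no Byzantine workers, and the bounds (4) can be false. Take
$$n=G=2,\quad d=m=C=\widehat C=p=1,\quad f_1(x)=\tfrac12x^2+\zeta x,\quad f_2(x)=\tfrac12x^2-\zeta x,$$
with $\zeta>0$ and $x^0=g^0=0$. Let $\mathcal A$ be the mean, which satisfies (1) with $c=1$ for $N\le2$. Fix a small $\gamma$.

For $k\ge1$ we have $x^{k+1}=(1-\gamma)x^k\pm\gamma\zeta$ with a fresh fair sign. Thus $\mathbb E(x^k)^2\ge\gamma^2\zeta^2$ for all $k\ge2$. But $\Phi_t^0=0$, so both bounds in (4) are $O(\delta)$, and they fail when $\delta$ is zero or small enough. Some extra term, such as our $2/\widehat C$, is therefore necessary.

The error is in the proof of Lemma D.8 of [MRHG], which uses $G/\widehat C\le\delta$, although $G/\widehat C\ge1-\delta$. Lemma B.2 below replaces that step.

**Bounded compressors.** The second theorem of [MRHG] follows from the same lemmas.

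**Theorem 4.2.** *Let Assumptions 2.3–2.6 hold, let $\mathcal Q$ satisfy Definition 2.2, and let $\alpha=D_Q\mathcal L$. Then both conclusions of Theorem 4.1 hold with*
$$A=\frac{2p_G(1+\omega)}{p(1-\delta)C}+\frac{16p_G(1+\omega)c\delta+8(1-p_G)(1+F_{\mathcal A}^2D_Q^2)}{p^2}.$$

Theorem 4.2 of [MRHG] states (2) and (3) with $\widehat D/p$ in place of $\kappa$, and with the larger constant
$$A'=\frac{4p_G\theta_C(3\omega+2)}{p(1-\delta)C}+\frac{32p_G\theta_C(5\omega+4)c\delta+8(1-p_G)(2+F_{\mathcal A}^2D_Q^2)}{p^2}.$$
So it too follows under $(\star)$. Without $(\star)$, the same counterexample applies.

## 5 Conclusion and Future Work

The main guarantee for Byz-VR-MARINA-PP needs only that the gradient estimate is refreshed at rate $p$ and moves little between refreshes. The accuracy of the clipped messages matters only for the finer bounds of Theorems 4.2 and D.1. A natural next question is whether the terms of order $1/p^2$ in these finer bounds are necessary for this algorithm.

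## A Useful Facts

Young's inequality states that $\|u+v\|^2\le(1+\eta)\|u\|^2+(1+1/\eta)\|v\|^2$ for $\eta>0$. We use the case $\eta=1$ without comment. The case $\eta=p/2$ gives
$$(1-p)\|u+v\|^2\le\Big(1-\frac p2\Big)\|u\|^2+\frac2p\|v\|^2. \tag{5}$$

## B General Analysis

Fix a round $k$. Let $\mathbb E_k$ denote expectation given everything that precedes the draw of $c_k$. This past determines
$$e^k=g^k-\nabla f(x^k),\qquad r=\|x^{k+1}-x^k\|,\qquad\Delta=\nabla f(x^{k+1})-\nabla f(x^k),$$
and $\|\Delta\|\le\mathcal Lr$.

We regard $y_i$ as defined for every $i\in\mathcal G$, sampled or not. Given the past and $c_k$, these vectors are independent of one another and of $S_k$. Put $H=\mathcal G\cap S_k$. Let $\bar y$ be the mean of the $y_i$ over $H$, and let $\widehat y$ be the output of the aggregator.

### B.1 Technical Lemmas

**Lemma B.1 (One aggregation).** *Condition on the past and on $c_k$. Fix $z\in\mathbb R^d$ and put $s^2=\frac1G\sum_{i\in\mathcal G}\mathbb E\|y_i-z\|^2$. Let $\mathbb E^h$ denote expectation given also $|H|=h$, where $h\ge(1-\delta)|S_k|$. Then:*

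*(a) $\mathbb E^h\|\bar y-z\|^2\le s^2$ and $\mathbb E^h\|\widehat y-\bar y\|^2\le4c\delta s^2$.*

*(b) If $z=\frac1G\sum_{i\in\mathcal G}\mathbb Ey_i$, then $\mathbb E^h\bar y=z$ and $\mathbb E^h\|\bar y-z\|^2\le s^2/h$.*

*Proof.* Put $w_i=y_i-z$. Given its size, $H$ is a uniform subset of $\mathcal G$, so $\mathbb E^h\frac1h\sum_{i\in H}\|w_i\|^2=s^2$. The first bound in (a) is now Jensen's inequality. For the second, apply (1) given $S_k$ and use $\|y_i-y_l\|^2\le2\|w_i\|^2+2\|w_l\|^2$ for $i\ne l$.

In (b) we have $\sum_{i\in\mathcal G}\mathbb Ew_i=0$, which gives $\mathbb E^h\bar y=z$. All pairs of regular workers lie in $H$ with the same probability $\pi$, so
$$\mathbb E^h\Big\|\sum_{i\in H}w_i\Big\|^2=hs^2+\pi\sum_{i\ne l}\langle\mathbb Ew_i,\mathbb Ew_l\rangle=hs^2-\pi\sum_{i\in\mathcal G}\|\mathbb Ew_i\|^2\le hs^2.\qquad\square$$

**Lemma B.2 (Rounds with full gradients).**
$$\mathbb E_k\big[\|e^{k+1}\|^2\mid c_k=1\big]\le\frac\kappa G\sum_{i\in\mathcal G}\|\nabla f_i(x^{k+1})-\nabla f(x^{k+1})\|^2.$$

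*Proof.* Every possible size $h$ of $H$ satisfies $h\ge\widehat C-B\ge(1-\delta)\widehat C$. Apply Lemma B.1 with $z=\nabla f(x^{k+1})$, so that $e^{k+1}=\widehat y-z$ and the claimed bound is $\kappa s^2$. We get
$$\mathbb E^h\|\widehat y-z\|^2\le2\mathbb E^h\|\widehat y-\bar y\|^2+2\mathbb E^h\|\bar y-z\|^2\le\Big(8c\delta+\frac2h\Big)s^2.$$
If $\widehat C=n$, then $\bar y=z$ and the term $2/h$ can be omitted. If $(\star)$ fails, then $B=0$ and $h=\widehat C$. It remains to show that $1/h\le2c\delta$ when $\delta\widehat C\ge1$. In that case $h>\delta\widehat C\ge1$.

Give $\mathcal A$ one unit vector and $\widehat C-1$ zero vectors. Since $\widehat C-1\ge(1-\delta)\widehat C$, inequality (1) applies to the set of zeros, so the output is zero almost surely. It also applies to the set consisting of the unit vector and $h-1$ zeros, where it reads $1/h^2\le2c\delta/h$. $\square$

**Lemma B.3 (Error recursion).** *In the setting of Theorem 4.1,*
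$$\mathbb E_k\|e^{k+1}\|^2\le\Big(1-\frac p2\Big)\|e^k\|^2+p\kappa\zeta^2+\frac p2A\mathcal L^2r^2. \tag{6}$$

*Proof.* Suppose that $c_k=0$. Then $e^{k+1}=e^k+(\widehat y-\Delta)$, and all the $y_i$ have length at most $2\mathcal Lr$. In particular, $\|y_i-\Delta\|\le3\mathcal Lr$.

If $|H|=h\ge(1-\delta)C$, Lemma B.1(a) with $z=\Delta$ gives
$$\mathbb E^h\|\widehat y-\Delta\|^2\le2(1+4c\delta)s^2\le18(1+4c\delta)\mathcal L^2r^2.$$
Otherwise, Assumption 2.3 gives
$$\|\widehat y-\Delta\|^2\le2\|\Delta\|^2+2F_{\mathcal A}^2\lambda_{k+1}^2\le2(1+4F_{\mathcal A}^2)\mathcal L^2r^2.$$
The two cases have probabilities $p_G$ and $1-p_G$, so $\mathbb E_k[\|\widehat y-\Delta\|^2\mid c_k=0]\le\frac{p^2}4A\mathcal L^2r^2$. By (5),
$$(1-p)\,\mathbb E_k\big[\|e^{k+1}\|^2\mid c_k=0\big]\le\Big(1-\frac p2\Big)\|e^k\|^2+\frac p2A\mathcal L^2r^2.$$
By Lemma B.2 and Assumption 2.5, the event $c_k=1$ contributes at most $p\kappa\zeta^2$. $\square$

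### B.2 Main Results

*Proof of Theorem 4.1.* Smoothness gives $f(x^{k+1})\le f(x^k)-\gamma\langle\nabla f(x^k),g^k\rangle+\frac{\mathcal L}2r^2$. Since $2\langle\nabla f(x^k),g^k\rangle=\|\nabla f(x^k)\|^2+r^2/\gamma^2-\|e^k\|^2$, this says
$$f(x^{k+1})\le f(x^k)-\frac\gamma2\|\nabla f(x^k)\|^2+\frac\gamma2\|e^k\|^2-\frac{1-\gamma\mathcal L}{2\gamma}r^2.$$
Let $t\in\{1,2\}$ and $\gamma\mathcal L(1+\sqrt{tA})\le1$. Add $t\gamma/p$ times (6). The coefficient of $r^2$ is then nonpositive, because $tA\gamma^2\mathcal L^2\le(1-\gamma\mathcal L)^2\le1-\gamma\mathcal L$. Hence
$$\mathbb E_k\Phi_t^{k+1}\le\Phi_t^k-\frac\gamma2\|\nabla f(x^k)\|^2-\frac{(t-1)\gamma}2\|e^k\|^2+t\gamma\kappa\zeta^2. \tag{7}$$
In particular, every $\mathbb E\Phi_t^k$ is finite.

For $t=1$, take expectations in (7), sum over $k=0,\dots,K$, and use $\Phi_1^{K+1}\ge0$. This gives (2).

For $t=2$, the PŁ condition gives
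$$\frac\gamma2\|\nabla f(x^k)\|^2+\frac\gamma2\|e^k\|^2\ge\gamma\mu\big(f(x^k)-f^*\big)+\frac p4\cdot\frac{2\gamma}p\|e^k\|^2\ge\rho\Phi_2^k.$$
So $\mathbb E\Phi_2^{k+1}\le(1-\rho)\mathbb E\Phi_2^k+2\gamma\kappa\zeta^2$. Iterating and using $f(x^K)-f^*\le\Phi_2^K$ gives (3). $\square$

## C Analysis for Bounded Compressors

*Proof of Theorem 4.2.* By Section B.2, it suffices to prove (6) with the new $A$. Lemma B.2 is unchanged, so we condition on the past and on $c_k=0$.

For a regular worker, $\|\mathcal Q(\widehat\Delta_i)\|\le D_Q\mathcal Lr=\lambda_{k+1}$, so $y_i=\mathcal Q(\widehat\Delta_i)$. Hence $\frac1G\sum_{i\in\mathcal G}\mathbb Ey_i=\Delta$. Both parts of Lemma B.1 therefore apply with $z=\Delta$, and
$$s^2=\frac1G\sum_{i\in\mathcal G}\mathbb E\|y_i\|^2-\|\Delta\|^2\le(1+\omega)\mathcal L^2r^2.$$
Write $\widehat y-\Delta=u+v$, where $u=\bar y-\Delta$ if $|H|\ge(1-\delta)C$ and $u=0$ otherwise. Lemma B.1 and Assumption 2.3 give
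$$\mathbb Eu=0,\qquad\mathbb E\|u\|^2\le\frac{p_Gs^2}{(1-\delta)C},\qquad\mathbb E\|v\|^2\le4p_Gc\delta s^2+2(1-p_G)\big(\|\Delta\|^2+F_{\mathcal A}^2\lambda_{k+1}^2\big).$$
Apply (5) to the vectors $e^k+u$ and $v$. Since $\mathbb E\|e^k+u\|^2=\|e^k\|^2+\mathbb E\|u\|^2$,
$$(1-p)\mathbb E\|e^{k+1}\|^2\le\Big(1-\frac p2\Big)\|e^k\|^2+\mathbb E\|u\|^2+\frac2p\mathbb E\|v\|^2.$$
The last two terms sum to at most $\frac p2A\mathcal L^2r^2$, which proves (6). $\square$

## D Refined Assumptions

The appendix of [MRHG] replaces Assumptions 2.5 and 2.6 by finer conditions. The function $f$ is $L$-smooth and bounded below. For any two points $x^k,x^{k+1}$, the vector $\widehat\Delta_i$ is an unbiased estimator of $\Delta_i=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$, and
$$\frac1G\sum_{i\in\mathcal G}\|\Delta_i\|^2-\|\Delta\|^2\le L_\pm^2r^2,\qquad\frac1G\sum_{i\in\mathcal G}\mathbb E\|\widehat\Delta_i-\Delta_i\|^2\le\frac{\mathcal L_\pm^2}br^2.$$
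Finally, the bound in Assumption 2.5 becomes $\zeta^2+\beta\|\nabla f(x)\|^2$, where our $\beta$ is called $B$ in [MRHG]. Put
$$V=\omega L^2+(1+\omega)\Big(L_\pm^2+\frac{\mathcal L_\pm^2}b\Big),\qquad W=\frac{8(1-p_G)(L^2+F_{\mathcal A}^2\alpha^2)}{p^2}+\frac83\kappa\beta L^2,\qquad q_t=1-8t\kappa\beta.$$

**Theorem D.1.** *Assume these conditions and Assumption 2.3, and let $\mathcal Q$ satisfy Definition 2.2. Suppose that one of the following holds:*

*(I) $\nabla f$ is $\alpha$-Lipschitz, and $M=\frac{8p_G(1+4c\delta)V}{p^2}+W$.*

*(II) Clipping never changes a regular message, and $M=\frac{2p_GV}{p(1-\delta)C}+\frac{16p_Gc\delta V}{p^2}+W$.*

*If $q_1>0$ and $\gamma\le1/(L+\sqrt M)$, then (2) holds with its right side divided by $q_1$. If Assumption 2.7 holds, $q_2>0$ and $\gamma\le1/(L+\sqrt{2M})$, then (3) holds with $\rho=\min\{\gamma\mu q_2,p/4\}$.*

*Proof.* Let $c_k=0$. In both cases, $\|y_i-\Delta\|\le\|\mathcal Q(\widehat\Delta_i)-\Delta\|$ for $i\in\mathcal G$. In case (I), this is because clipping is the projection onto a ball that contains $\Delta$. So for $z=\Delta$,
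$$s^2\le\frac1G\sum_{i\in\mathcal G}\mathbb E\|\mathcal Q(\widehat\Delta_i)\|^2-\|\Delta\|^2\le(1+\omega)\Big(\|\Delta\|^2+L_\pm^2r^2+\frac{\mathcal L_\pm^2}br^2\Big)-\|\Delta\|^2\le Vr^2.$$
Insert this bound, together with $\|\Delta\|\le Lr$ and $\lambda_{k+1}=\alpha r$, into the proof of Lemma B.3 in case (I), or into Appendix C in case (II).

For $c_k=1$, Lemma B.2 and Young's inequality with $\eta=3$ bound the mean squared error by $\kappa\big(\zeta^2+4\beta\|\nabla f(x^k)\|^2+\frac43\beta L^2r^2\big)$. Altogether,
$$\mathbb E_k\|e^{k+1}\|^2\le\Big(1-\frac p2\Big)\|e^k\|^2+p\kappa\zeta^2+\frac p2Mr^2+4p\kappa\beta\|\nabla f(x^k)\|^2.$$
Now follow Section B.2 with $L$ and $M$ in place of $\mathcal L$ and $A\mathcal L^2$. The only change in (7) is that $\frac\gamma2\|\nabla f(x^k)\|^2$ is multiplied by $q_t$. Both claims follow as before. $\square$

To compare with [MRHG], assume $(\star)$. Their constant $\widehat B$ is at least $24c\delta\beta=2\kappa\beta$, so $q_t\ge1-4t\widehat B/p$. Moreover, $\frac83\kappa=32c\delta$, $\theta_C,\theta_{\widehat C}\ge1$, and $n\mathcal P_C/C\ge1/2$. With these facts, $M$ is term by term at most their constant $A$ in each case.

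Thus case (I) gives their Theorems D.14 and D.15, and case (II) gives their Theorems E.4 and E.5. We read the last two in agreement with their Theorem 4.2. That is, we restore the factor $D_Q$ in the clipping level and the factor $\gamma$ in the PŁ neighborhood, which the appendix statements omit.
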